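\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{\bf Partial Regularity and Blow-up of Optimal Controls\\ for Singular Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study optimal control of Volterra integral equations with kernel $(t-s)^{\beta-1}$, $0<\beta<1$, and $L^p$ controls, $p>1$. The generator is Lipschitz in the state and grows at most linearly in the control, the running cost is coercive with natural growth of order $p$, and the end point is free. If $\beta p\ge1$, every optimal control is bounded. If $\beta p<1$, every optimal control is locally bounded outside a compact set of zero $(1-\beta p)$-dimensional Hausdorff measure. No convexity is needed, and for differentiable data the maximum principle holds in both cases.

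For $\beta p<1$, singular times really occur and the exponent is sharp. A compact Ahlfors $d$-regular set of interior times is the singular set of a minimizer of some smooth, uniformly convex fractional variational problem with this growth if and only if $d<1-\beta p$. In sufficiently high state dimension, optimal states can blow up at interior times even when the coefficients of the control cost are independent of time and have bounded derivatives of all orders. This blow-up is stable under convex perturbations of the control cost.

\section{Introduction.}

Consider the controlled singular Volterra integral equation
\begin{equation}\label{state}
y(t)=\eta(t)+\frac1{\Gamma(\beta)}\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\beta}}\,ds,\qquad t\in[0,T],
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
J(u(\cdot))=\int_0^Tg(t,y(t),u(t))\,dt.
\end{equation}
Here $0<\beta<1$, the {\it state} $y(\cdot)$ has values in $\R^n$, and the {\it control} $u(\cdot)$ has values in a separable metric space $U$. The {\it running cost} $g$ grows like the $p$-th power of the control, $1<p<\infty$, so the natural controls are those in $L^p$. The case $U=\R^n$, $f=u$, $\eta=0$ is the basic problem of the fractional calculus of variations, in which $u$ is the Caputo derivative of $y$.

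Lin and Yong \cite{LY} established the well-posedness of equations like \eqref{state} in $L^p$. They observed that a solution may become infinite at an interior time and continue afterwards, and they asked where such times lie. They located them at the singular points of a weight in the generator, and they proved a Pontryagin maximum principle. Both results use bounds on the data that are uniform in the control, so the control cannot create a singularity. Other maximum principles and higher order conditions for fractional systems are due to Kamocki \cite{Ka}, Bergounioux--Bourdin \cite{BB} and Yusubov--Mahmudov \cite{YM}. For the existence of minimizers under coercivity, see Bourdin--Odzijewicz--Torres \cite{BOT}.

When $\beta p\le1$, an $L^p$ control can make the state unbounded in every interval, however smooth the data are. For quadratic costs this is the whole range $\beta\le\frac12$. The question of Lin and Yong then becomes a question about optimality: {\it can an optimal control be singular, and at which times?}

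For ordinary derivatives this is a classical subject. Tonelli proved partial regularity of minimizers, Ball--Mizel \cite{BM} found singular minimizers, and Davie \cite{Da} realized every closed null set as a singular set. Growth conditions like ours exclude such examples; see Clarke--Vinter \cite{CV}. For multiple integrals, singular minimizers exist under natural growth (De Giorgi \cite{DG}, Giusti--Miranda \cite{GM}), and one has partial regularity (Giaquinta--Giusti \cite{GG}). The closest nonlocal work known to us is that of Millot--Sire--Yu \cite{MSY}, who showed that minimizing fractional harmonic maps of order less than $\frac12$ on the line have locally finite singular sets. We know of no corresponding theory for \eqref{state}--\eqref{cost}.

This paper provides one. Let $\Sigma$ be the set of times near which a given optimal control is not essentially bounded. Under the Lipschitz and growth hypotheses (H1)--(H2) of Section 3 we prove that
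\[
\Sigma=\emptyset\quad\hbox{if }\beta p\ge1,\qquad\qquad \mathcal H^{1-\beta p}(\Sigma)=0\quad\hbox{if }\beta p<1,
\]
where $\mathcal H^d$ is Hausdorff measure (Theorem \ref{partial}). For differentiable data, the maximum principle holds on all of $[0,T]$ (Theorem \ref{pmp}). For the basic problem with $\beta p<1$ and a natural Lipschitz condition in $u$, the dimension of $\Sigma$ is strictly less than $1-\beta p$ (Theorem \ref{basic}).

We then show that singular times occur whenever $\beta p<1$. Every nonempty compact subset of $(0,T)$ of Assouad dimension less than $1-\beta p$ is the singular set of the unique minimizer of a scalar, smooth, uniformly convex basic problem (Theorem \ref{prescribed}). In that construction the time derivatives of $g$ are not bounded uniformly in $y$, so one might suspect that the singularities are hidden in the data. Theorem \ref{auto} shows that this is not necessary. If $n>p(1-\beta)/(1-\beta p)$, there is a tracking problem with control cost $\sum_ia_i(y)|u_i|^p$ in which every optimal state blows up at an interior time. The coefficients $a_i\ge1$ are bounded together with all their derivatives, and the conclusion persists for nearby convex control costs.

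Section 2 contains the tools. Partial regularity and the maximum principle are proved in Section 3, and the singular optimal controls are constructed in Section 4. Section 5 lists some questions left open.

\section{Preliminary}

Let $k(t)=t^{\beta-1}/\Gamma(\beta)$ for $t>0$ and $k(t)=0$ for $t\le0$. Functions on an interval are extended by zero. We write
\[
I^\beta h(t)=\int k(t-s)h(s)ds,\qquad I^\beta_*h(s)=\int k(t-s)h(t)dt,\qquad \av hQ=\frac1{|Q|}\int_Qh .
\]
The letter $Q$ always denotes an interval. The maximal functions
\[
Mh(t)=\sup_{Q\ni t}\av{|h|}Q,\qquad M_-h(t)=\sup_{r>0}\av{|h|}{(t-r,t)}
\]
are of weak type $(1,1)$. If $\varphi\ge0$ is nondecreasing on $(-\infty,b)$, then
\begin{equation}\label{monotone}
\int_{-\infty}^b\varphi|h|\le M_-h(b)\int_{-\infty}^b\varphi .
\end{equation}
The letters $C,c$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

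For each $K>0$ we have $\sum_{j\ge0}K^jk^{*(j+1)}\le Ck$ on $(0,T]$. Hence, for nonnegative $z,h\in L^1(0,T)$,
\begin{equation}\label{gronwall}
z\le I^\beta(h+Kz)\quad\Longrightarrow\quad z\le CI^\beta h,
\end{equation}
and the same holds for $I^\beta_*$. The operator $D^\beta=\frac d{dt}I^{1-\beta}$ is a left inverse of $I^\beta$. By the Hardy--Littlewood theorem, $I^\beta$ maps $L^q$ into $L^{q/(1-\beta q)}$ for $1<q<1/\beta$. See \cite{SKM} for these facts.

The first lemma is classical in substance. It bounds the memory of a past control, and gives the later control that erases this memory.

\begin{lemma}\label{memory}
Let $v\in L^1(a,b)$ and $z=I^\beta v$. Put $P_bv(t)=0$ for $t\le b$, and
\begin{equation}\label{P1}
P_bv(t)=\frac{\sin\pi\beta}\pi\int_a^b\frac{(b-s)^\beta\,v(s)}{(t-b)^\beta(t-s)}\,ds,\qquad t>b.
\end{equation}
Then $I^\beta(v-P_bv)=z\one_{(a,b)}$ a.e. Moreover, for $t>b$,
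\begin{equation}\label{P2}
|z(t)|\le M_-z(b),\qquad P_bv(t)=\frac\beta{\Gamma(1-\beta)}\int_a^b\frac{z(s)\,ds}{(t-s)^{1+\beta}}.
\end{equation}
\end{lemma}

\begin{proof}
A fractional linear substitution in Euler's Beta integral gives, for $s<b<t$,
\[
\frac{\pi\,k(t-s)}{\sin\pi\beta}=\int_b^t\frac{k(t-\tau)(b-s)^\beta}{(\tau-b)^\beta(\tau-s)}d\tau
=\int_s^b\frac{(t-b)^\beta k(\tau-s)}{(b-\tau)^\beta(t-\tau)}d\tau .
\]
The first identity proves the first assertion, and applying $D^\beta$ to that assertion gives the formula in \eqref{P2}. The second identity writes $z(t)$ as the integral of $z$ against an increasing probability density on $(-\infty,b)$. Thus \eqref{monotone} gives the bound.
\end{proof}

The next lemma is a form of the convexity inequality for fractional derivatives; compare \cite{CC}.

\begin{lemma}\label{kato}
Let $v\in L^1(0,T;\R)$, $z=I^\beta v$ and $\ell\ge0$. Then $(z-\ell)_+\le I^\beta(v\one_{\{z>\ell\}})$ a.e.
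\end{lemma}

\begin{proof}
Let $\Phi$ be smooth and convex, with $\Phi(0)=0$ and $\Phi'$ bounded. For smooth $v$ with compact support, Marchaud's formula
\[
D^\beta z(t)=\frac\beta{\Gamma(1-\beta)}\int_0^\infty\frac{z(t)-z(t-s)}{s^{1+\beta}}ds
\]
gives $D^\beta\Phi(z)\le\Phi'(z)v$. Hence $\Phi(z)\le I^\beta(\Phi'(z)v)$. This extends to $v\in L^1$ by approximation. Now let $\Phi'\to\one_{(\ell,\infty)}$ boundedly and pointwise.
\end{proof}

We also use two published results.

\begin{lemma}\label{known}
{\rm(i) (\cite[Section 2.4.3]{EG})} If $h\in L^1(\R)$ and $0<d<1$, then the set of all $t$ with $\limsup_{r\to0}r^{-d}\int_{t-r}^{t+r}|h|>0$ has zero $\mathcal H^d$ measure.

{\rm(ii) (Gehring \cite{Ge})} If $0\le h\in L^p(0,T)$ and $M(h^p)\le C(Mh)^p$ a.e.\ on $(0,T)$, then $h\in L^q(0,T)$ for some $q>p$.
\end{lemma}

Finally, for $\Theta\ge0$ on $(0,\infty)$ let
\[
[\Theta]=\|\Theta\|_{L^p(0,1)}+\sum_{j\ge0}2^{j/p'}\|\Theta\|_{L^p(2^j,2^{j+1})},\qquad p'=\frac p{p-1}.
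\]
Suppose that $|h(t)|\le m\,\Theta(\frac{t-b}r)$ for $t>b$, that $F\ge0$, and that $\av F{(b,b+s)}\le A$ for all $s\ge r$. H\"older's inequality on dyadic intervals gives
\begin{equation}\label{tail}
\frac1r\int_b^\infty\big(F^{1/p'}|h|+|h|^p\big)\le2A^{1/p'}m[\Theta]+m^p[\Theta]^p.
\end{equation}
If $\beta p<1$, the function $\Theta_0(x)=x^{-\beta}(1+x)^{-1}$ satisfies $[\Theta_0]<\infty$.

\section{Partial Regularity and Pontryagin's Maximum Principle}

Let $\rho$ be the metric of $U$. Fix $u_0\in U$ and write $|u|=\rho(u,u_0)$. Let $\mathscr U^p[0,T]$ be the set of measurable controls with $|u(\cdot)|\in L^p(0,T)$. In the following hypotheses $K$ is a constant, and the inequalities hold for all values of the arguments.

\medskip

{\bf(H1)} The maps $\eta$ and $f$ are Borel measurable, $\eta$ is bounded, $|f(t,s,0,u_0)|\le K$, and
\[
|f(t,s,y,u)-f(t,s,y',u)|\le K|y-y'|,\qquad |f(t,s,y,u)-f(t,s,y,u_0)|\le K(1+|u|).
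\]

{\bf(H2)} The map $g$ is Borel measurable, $|g(t,0,u_0)|\le K$, and
\begin{gather*}
K^{-1}|u|^p-K\le g(t,y,u)-g(t,y,u_0)\le K(1+|u|^p),\\
|g(t,y,u)-g(t,y',u)|\le K(1+|u|^p)|y-y'|.
\end{gather*}

Under (H1), equation \eqref{state} has a unique solution in $L^p(0,T;\R^n)$ for each $u(\cdot)\in\mathscr U^p[0,T]$, by \cite[Theorem 3.1]{LY}. Under (H2) its cost is finite.

\medskip

{\bf Problem (P).} Minimize $J$ over $\mathscr U^p[0,T]$.

\medskip

Let $(y^*,u^*)$ be an optimal pair. A time in $[0,T]$ is {\it singular} if $u^*$ is essentially bounded in none of its neighborhoods. The singular times form a compact set $\Sigma$. Throughout this section,
\[
F=(1+|u^*|)^p\,\one_{(0,T)},\qquad \Psi=1+I^\beta_*F .
\]
By Fatou's lemma, $\Psi:[0,T]\to[1,\infty]$ is lower semicontinuous. Also $\Psi(T)=1$.

\subsection{The size of the singular set}

\begin{theorem}\label{partial}
Let {\rm(H1)--(H2)} hold. Then $\Sigma=\{\Psi=\infty\}$, and $\Psi$ and $y^*$ are locally bounded outside $\Sigma$. There is $c>0$, depending only on $K,T,\beta,p$, such that every $\tau\in\Sigma$ satisfies
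\begin{equation}\label{rate}
\Psi(t)\ge\frac c{(t-\tau)^{\beta(p-1)}}\quad(\tau<t\le T),\qquad\quad
\limsup_{r\to0}\,r^{\beta p-1}\int_\tau^{\tau+r}F\ge c .
\end{equation}
Consequently, $u^*$ is essentially bounded if $\beta p\ge1$, and $\mathcal H^{1-\beta p}(\Sigma)=0$ if $\beta p<1$.
\end{theorem}

The passage from a guaranteed interval of regularity to a blow-up rate follows an idea of Leray \cite{Le}, with time reversed.

\begin{proof}
\step{Step 1. Switching off the control.} Let $0\le a<b\le T$. Let $u=u_0$ on $(a,b)$ and $u=u^*$ elsewhere, and let $y$ be the corresponding state. By (H1) and \eqref{gronwall},
\[
|y-y^*|\le CI^\beta(F^{1/p}\one_{(a,b)}).
\]
By (H2), the running cost increases by at most $K|y-y^*|+K-K^{-1}|u^*|^p$ on $(a,b)$, and by at most $KF|y-y^*|$ on $(b,T)$. Optimality and Fubini's theorem give
\[
\int_a^bF\le C\int_a^bF(s)^{1/p}\Big(1+\int_b^Tk(t-s)F(t)dt\Big)ds\le C\Psi(b)\int_a^bF^{1/p}.
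\]
By H\"older's inequality,
\begin{equation}\label{key}
\av F{(a,b)}\le C\Psi(b)^{p'},\qquad0\le a<b\le T.
\end{equation}
In particular, $F\le C\Psi^{p'}$ a.e.

\step{Step 2. Bounds propagate backward.} We claim that there is $c_0>0$ such that, if $\lambda=\Psi(b)<\infty$, then
\begin{equation}\label{back}
\Psi(t)\le2\lambda\qquad\hbox{for all $t\in[0,b]$ with }(b-t)^\beta\le c_0\lambda^{1-p'}.
\end{equation}
Fix such a $t<b$ and put $b_0=b$. Suppose that $b_j>t$ has been chosen with $\Psi(b_j)\le2\lambda$, and let $r_j=b_j-t$. For $t<s<b_j$,
\[
\Psi(s)\le\Psi(b_j)+\int_s^{b_j}k(\tau-s)F(\tau)d\tau .
\]
By \eqref{key}, the mean of the last term over $s\in(t,b_j)$ is at most $Cr_j^\beta\lambda^{p'}$. So we can choose $b_{j+1}\in(t,t+r_j/2)$ with
\[
\Psi(b_{j+1})\le\Psi(b_j)+Cr_j^\beta\lambda^{p'}.
\]
Since $r_j\le2^{-j}(b-t)$, these increments add up to at most $\lambda$ when $c_0$ is small. Hence the construction never stops, and $b_j\to t$. Lower semicontinuity gives \eqref{back}.

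\step{Step 3. Identification of $\Sigma$.} Clearly $\Psi$ is finite outside $\Sigma$. Conversely, for $0\le\tau<\tau+r\le T$,
\begin{equation}\label{mean}
\av\Psi{(\tau,\tau+r)}\le1+C\int_\tau^T\max(r,t-\tau)^{\beta-1}F(t)dt\le C\Psi(\tau).
\end{equation}
If $\Psi(\tau)<\infty$, there are therefore points $b>\tau$ arbitrarily near $\tau$ with $\Psi(b)\le C\Psi(\tau)$. By \eqref{back}, $\Psi$ is bounded near $\tau$, and then so is $F$. For $\tau=T$, apply \eqref{back} with $b=T$. Thus $\Sigma=\{\Psi=\infty\}$. Also, \eqref{gronwall} gives $|y^*|\le C+CI^\beta F^{1/p}$, which is locally bounded outside $\Sigma$.

\step{Step 4. Concentration.} The first inequality in \eqref{rate} follows from \eqref{back}. Suppose that $\int_\tau^{\tau+r}F\le\eps r^{1-\beta p}$ for all $r\le r_0$. Splitting the integral in \eqref{mean} dyadically, we get
\[
\av\Psi{(\tau,\tau+r)}\le C\eps r^{-\beta(p-1)}+O(1),\qquad r\to0.
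\]
For small $\eps$ this contradicts the first inequality, which proves the second. The second inequality is impossible if $\beta p\ge1$, because $F\in L^1$. If $\beta p<1$, apply Lemma \ref{known}(i).
\end{proof}

\subsection{The maximum principle}

Theorem \ref{partial} permits ordinary needle variations at every nonsingular time, even when singular times come later.

\begin{theorem}\label{pmp}
Let {\rm(H1)--(H2)} hold, and let $f,g$ be continuous in $u$ and continuously differentiable in $y$. Then there is a unique $\psi\in L^1(0,T;\R^n)$ such that
\[
H(s,y,u)=\int_s^Tk(t-s)\psi(t)^\top f(t,s,y,u)dt-g(s,y,u)
\]
satisfies the adjoint equation $\psi(s)^\top=H_y(s,y^*(s),u^*(s))$ a.e. Moreover,
\[
H(s,y^*(s),u^*(s))=\max_{v\in U}H(s,y^*(s),v),\qquad\hbox{a.e. }s\in[0,T].
\]
\end{theorem}

\begin{proof}
The adjoint equation is linear, and its Neumann series gives a unique solution, with $|\psi|\le C(F+\Psi)$. It follows that $I^\beta_*|\psi|\le C\Psi$, and that $|H_y(s,y,u^*(s))|\le C(F+\Psi)(s)$ for all $y$.

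Fix $v\in U$ and $\tau\in(0,T)\setminus\Sigma$. Let $u^\eps=v$ on $E=(\tau-\eps,\tau)$ and $u^\eps=u^*$ elsewhere, with state $y^*+z^\eps$. By Fubini's theorem and the adjoint equation,
\begin{align*}
J(u^*)-J(u^\eps)={}&\int_E\big[H(s,y^*,v)-H(s,y^*,u^*)\big]ds\\
&+\int_{\tau-\eps}^T\big[H(s,y^*+z^\eps,u^\eps)-H(s,y^*,u^\eps)-H_y(s,y^*,u^*)z^\eps\big]ds.
\end{align*}
For small $\eps$, the functions $F$ and $\Psi$ are bounded on $E$, and $|z^\eps|\le CI^\beta\one_E$. So the part of the last integral over $E$ is $O(\eps^{1+\beta})$. For $s>\tau$ we have $|z^\eps(s)|\le C\eps k(s-\tau)$, while
\[
I^\beta_*(F+\Psi)(\tau)\le C\Psi(\tau)<\infty.
\]
By dominated convergence, the remaining part is $o(\eps)$. Divide by $\eps$ and take $\tau$ to be a Lebesgue point of the first integrand, simultaneously for all $v$ in a countable dense subset of $U$. Since $|\Sigma|=0$ and $H$ is continuous in $u$, the maximum condition follows.
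\end{proof}

\subsection{The basic problem}

By {\bf Problem (B)} we mean Problem (P) with $U=\R^n$, $u_0=0$ and $y=I^\beta u$. We use two more hypotheses.

\medskip

{\bf(H3)} $|g(t,y,u)-g(t,y,u')|\le K(1+|u|+|u'|)^{p-1}|u-u'|$.

\medskip

{\bf(H4)} $g\in C^\infty([0,T]\times\R^n\times\R^n)$, and the eigenvalues of $g_{uu}$ lie between $K^{-1}(1+|u|)^{p-2}$ and $K(1+|u|)^{p-2}$.

\begin{theorem}\label{basic}
Let $\beta p<1$, and let $u^*$ be optimal for Problem {\rm(B)} under {\rm(H2)--(H3)}. Then $u^*\in L^q(0,T)$ for some $q>p$, and the Hausdorff dimension of $\Sigma$ is less than $1-\beta p$. If {\rm(H4)} also holds, then $u^*$ and $y^*$ are $C^\infty$ on $(0,T)\setminus\Sigma$.
\end{theorem}

\begin{proof}
As in \cite{GG}, we prove a reverse H\"older inequality. Let $x\in Q=(a,a+r)\subset(0,T)$, and put $m=M(F^{1/p})(x)$. By averaging, there is $b\in(a+r,a+2r)$ with
\[
\int_a^b(b-s)^{\beta-1}|u^*(s)|ds\le Cr^\beta m.
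\]
Let $v=u^*\one_{(a,b)}$. Since $\frac{b-s}{t-s}\le\min(1,\frac{2r}{t-b})$ for $a<s<b<t$, formula \eqref{P1} gives $|P_bv(t)|\le Cm\,\Theta_0(\frac{t-b}r)$.

The control $u^*-v+P_bv$ vanishes on $(a,b)$. By Lemma \ref{memory}, its state equals $y^*$ outside $(a,b)$. Hence optimality, (H2)--(H3) and \eqref{tail} yield
\[
\av FQ\le\frac Cr\int_a^bF^{1/p}+\frac Cr\int_b^\infty\big(F^{1/p'}|P_bv|+|P_bv|^p\big)\le Cm\,MF(x)^{1/p'}+Cm^p .
\]
Take the supremum over $Q$ and use Young's inequality. This gives $MF\le C(M(F^{1/p}))^p$ a.e.\ on $(0,T)$. By Lemma \ref{known}(ii), $u^*\in L^q$ for some $q\in(p,1/\beta)$. By \eqref{rate} and H\"older's inequality,
\[
\limsup_{r\to0}r^{\beta q-1}\int_\tau^{\tau+r}F^{q/p}>0,\qquad\tau\in\Sigma.
\]
Therefore $\mathcal H^{1-\beta q}(\Sigma)=0$.

Under (H4), Theorem \ref{pmp} gives $g_u(t,y^*,u^*)=I^\beta_*\psi$ with $\psi=-g_y(t,y^*,u^*)$. Thus $u^*$ is a smooth function of $(t,I^\beta u^*,I^\beta_*\psi)$. If an integrable function is locally bounded ($a=0$) or locally $C^a$ on an open set, then its images under $I^\beta$ and $I^\beta_*$ are locally $C^{a'}$ there for every $a'<a+\beta$. Smoothness outside $\Sigma$ follows by iteration.
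\end{proof}

\section{Optimal Controls with Singular Times}

In this section $\beta p<1$.

\subsection{Prescribed singular sets}

A set $S\subset\R$ has {\it Assouad dimension} less than $d_0$ if there are $0\le d<d_0$ and $C$ with the following property: for every interval $Q$ and every $r\le|Q|$, the set $S\cap Q$ can be covered by $C(|Q|/r)^d$ intervals of length $r$.

\begin{theorem}\label{prescribed}
Let $\beta p<1$, and let $S\subset(0,T)$ be a nonempty compact set of Assouad dimension less than $1-\beta p$. Then there is a running cost satisfying {\rm(H2)--(H4)}, with $n=1$, for which Problem {\rm(B)} has a unique optimal pair. For this pair $\Sigma=S$, and both the control and the state tend to $+\infty$ as $t\notin S$ approaches $S$.
\end{theorem}

The cost will be low only near one singular trajectory, or where the control is switched off. Switching off near $S$ leaves a deficit in the memory, which has to be paid for later, on a longer interval.

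\begin{proof}
\step{Step 1. Geometry.} Take $d<1-\beta p$ as above. Choose $\gamma>0$ such that $\alpha=\beta+\gamma$ satisfies $\alpha p<1-d$. Let $\delta\asymp\dist(\cdot,S)$ be smooth on $[0,T]\setminus S$. The covering property gives
\begin{equation}\label{aikawa}
\av{\delta^{-a}}Q\le C|Q|^{-a},\qquad Q\subset[0,T],\quad0<a<1-d .
\end{equation}
By dyadic decomposition,
\begin{equation}\label{pot}
I^\beta\delta^{-a}+I^\beta_*\delta^{-a}\le C\delta^{\beta-a},\qquad\beta<a<1-d.
\end{equation}
Near $S$, each term on the left is also at least $c\delta^{\beta-a}$.

Partition $[0,T]\setminus S$ into Whitney intervals, called {\it cells}, with $|Q|\le\dist(Q,S)\le C|Q|$. Let $Q_0$ be the cell containing $T$, and fix $t_0\in(0,\min S)$. To each cell $Q\ne Q_0$ we assign a {\it parent} cell $\hat Q$ to the right of $Q$, such that
\[
\hat Q\subset(t_0,T],\qquad\dist(Q,\hat Q)\le C|Q|,\qquad|\hat Q|\asymp|Q|,
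\]
and either $|\hat Q|\ge2|Q|$ or $\hat Q=Q_0$. To do so, fix a large $A$. If $Q$ is small, then by \eqref{aikawa} the interval of length $A|Q|$ following $Q$ contains a point with $\delta\ge cA|Q|$. Let $\hat Q$ be the cell of that point. For the finitely many other cells, let $\hat Q=Q_0$.

Every chain of parents ends at $Q_0$. All descendants of a cell $Q$ lie within distance $C|Q|$ of it. Thus \eqref{aikawa} gives
\begin{equation}\label{desc}
\sum_{Q'\text{ descendant of }Q}\ \int_{Q'}\delta^{-\alpha p}\le C\int_Q\delta^{-\alpha p}.
\end{equation}

\step{Step 2. The running cost.} Let $\phi(u)=(1+u^2)^{p/2}$. Take a smooth $\chi_1\ge0$ that equals $1$ near $S$ and is supported between $t_0$ and $Q_0$. Define
\[
\mu=\chi_1\delta^{\gamma-\alpha p},\quad\xi=1+I^\beta_*\mu,\quad\bar u=(\phi')^{-1}(\xi),\quad\bar y=I^\beta\bar u,\quad W=\phi(\bar u),\quad Y=\delta^{-\gamma}.
\]
These functions are smooth on $[0,T]\setminus S$, except for $\bar y$ at $0$. By \eqref{pot},
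\[
\xi\asymp\delta^{-\alpha(p-1)},\quad\bar u\asymp\delta^{-\alpha},\quad W\asymp\xi\bar u\asymp\delta^{-\alpha p},\quad\bar y\le CY,
\]
and $\bar y\asymp Y$ near $S$. In particular $\bar u\in L^p$, $\xi\in L^{p'}$, and $b=\mu Y/W$ is bounded. Also $I^\beta_*(W/Y)\le C\xi$, so that
\begin{equation}\label{linear}
\int_0^T\frac WY\,I^\beta|h|\le C\int_0^T\xi|h| .
\end{equation}

Fix $x_0>0$ with $4x_0\sup b\le1$ and $\bar y\ge3x_0Y$ near $S$. Choose smooth functions as follows.
\begin{itemize}
\item $0\le\theta\le1$, with $\theta(x)=1$ for $|x|\le x_0$ and $\theta(x)=0$ for $|x|\ge2x_0$.
\item $\omega(x)\asymp\min(x^2,1)$, with $\omega(x)=1$ for $|x|\ge x_0$.
\item $\kappa$ is convex, vanishes exactly on $[-1,1]$, and has $\kappa''(s)=|s|^{p-2}$ for $|s|\ge2$.
\item $0\le\chi\le1$, with $\chi=0$ near $0$ and $\chi=1$ on $[t_0,T]$.
\item $\zeta\ge0$ is supported in $Q_0$ and equals $1$ on a subinterval.
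\end{itemize}
Write $x=\chi(t)(y-\bar y(t))/Y(t)$. For a constant $\Lambda\ge1$, put
\begin{align*}
\Pi&=\omega(x)\phi(u)+\theta(x)W\kappa(u/\bar u)+\zeta\big(\sqrt{1+x^2}-1\big),\\
g(t,y,u)&=\big(1-b\,x\,\theta(x)\big)\phi(u)-u+\Lambda\Pi .
\end{align*}
If $y$ stays in a bounded set and $t$ is close to $S$, then $x<-2x_0$, and so $g=(1+\Lambda)\phi(u)-u$. Thus $g$ extends smoothly across $S$. The total coefficient of $\phi(u)$ lies between $\frac12$ and $C\Lambda$. Moreover $Y\ge c$, and the $j$-th $u$-derivative of $W\kappa(u/\bar u)$ is $O((1+|u|)^{p-j})$ for $j=0,1,2$. Hence (H2)--(H4) hold.

All constants below are independent of $\Lambda$.

\step{Step 3. Comparison with $\bar u$.} Let $u=\bar u+v\in L^p$, so that $x=\chi\,I^\beta v/Y$. Fubini's theorem gives $\int(\xi-1)v=\int\mu I^\beta v=\int bWx$. Therefore
\begin{equation}\label{diff}
J(u)-J(\bar u)=\int_0^T\big(E+N+\Lambda\Pi\big),
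\end{equation}
where $E=\phi(u)-\phi(\bar u)-\xi v$ and $N=bx\,(W-\theta(x)\phi(u))$. By convexity,
\[
E\ge cW(v/\bar u)^2\quad\hbox{if }|v|\le\bar u/2,\qquad E\ge c(W+\phi(u))\quad\hbox{if }|v|>\bar u/2.
\]
Suppose $|x|\le\eps\le x_0$. In the first case, $|N|\le CW|x||v|/\bar u\le E/2+C\Pi$. In the second case, $|N|\le E/2$ once $\eps$ is fixed small enough. If $|x|>\eps$, then $|N|\le CW|x|+C\Pi$. Finally, $N=0$ on $Q_0$. We shall prove
\begin{equation}\label{claim}
\int_{\{|x|>\eps\}\setminus Q_0}W|x|\le C\int_0^T\Pi .
\end{equation}
For large $\Lambda$, it then follows from \eqref{diff} that $J(u)-J(\bar u)\ge\frac12\int E$. This is positive unless $u=\bar u$, and the theorem follows.

\step{Step 4. Reduction to idle cells.} Let $0<\tau'\le\tau$ be small constants. Put
\[
v_1=v\one_{\{|u|>(1+\tau')\bar u\}},\qquad v_2=v-v_1,
\]
so that $-3\bar u\le v_2\le\tau'\bar u$. At each time either $\theta(x)=1$ or $\omega(x)=1$. Hence $\xi|v_1|\le C_{\tau'}\Pi$. By \eqref{linear}, the function $\Pi'=\Pi+(W/Y)I^\beta|v_1|$ satisfies $\int\Pi'\le C_{\tau'}\int\Pi$.

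Call a cell $Q\ne Q_0$ {\it idle} if $\int_Q(v_2)_->\tau\int_Q\bar u$. Let $\Omega$ be the union of the idle cells. Let $v_3=v_2$ outside $\Omega\cup Q_0$, and $v_3=0$ on $\Omega\cup Q_0$. Then $\int_Q|v_3|\le2\tau\int_Q\bar u$ for every cell, and we claim that
\[
I^\beta|v_3|(t)\le C\tau^\beta Y(t),\qquad t\notin S.
\]
Indeed, on a cell with $\dist(t,Q)\ge|Q|/2$ the kernel varies by a bounded factor. These cells contribute at most $C\tau\bar y(t)$ in total. The other cells are bounded in number and have $|Q|\asymp\delta(t)$. Since $|v_3|\le3\bar u$, each contributes at most $C\delta(t)^{-\alpha}(\tau\delta(t))^\beta$.

Fix $\tau$ so small that $I^\beta|v_3|\le\eps Y/2$. We may also assume that $|u|\ge\bar u/2$ on at least half of each non-idle cell $Q\ne Q_0$, because $v_2\le-\bar u/2$ wherever $|u|<\bar u/2$. Since $Q_0$ is the last cell, on $\{|x|>\eps\}\setminus Q_0$ we have
\[
|x|\le2Y^{-1}I^\beta\big(|v_1|+3\bar u\one_\Omega\big).
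\]
By \eqref{linear}, inequality \eqref{claim} now reduces to $\int_\Omega W\le C\int\Pi'$.

\step{Step 5. The cost of idle cells.} Let $Q$ be idle. On $\hat Q$ we have $I^\beta(v_2)_-\ge4c_1\tau Y$ for some constant $c_1>0$, and $I^\beta(v_2)_+\le C\tau'Y$. Fixing $\tau'$ small, we get
\[
|x|+Y^{-1}I^\beta|v_1|\ge2c_1\tau\qquad\hbox{on }\hat Q .
\]
If $\hat Q\ne Q_0$ is not idle, then $\phi(u)\ge cW$ on half of $\hat Q$, and so $\Pi'\ge cW$ there. If $\hat Q=Q_0$, then $\Pi'\ge cW$ on $\{\zeta=1\}$. In both cases
\begin{equation}\label{paid}
\int_{\hat Q}\Pi'\ge c\int_{\hat Q}W .
\end{equation}
Following the chain of parents until the first cell that is not idle, we see that every idle cell descends from a cell satisfying \eqref{paid}. Thus \eqref{desc} gives $\int_\Omega W\le C\int\Pi'$, as required.
\end{proof}

A nonempty compact set $S$ is {\it Ahlfors $d$-regular} if it carries a measure that gives mass $\asymp r^d$ to $(t-r,t+r)$ for all $t\in S$ and $r\le1$. Its Hausdorff and Assouad dimensions both equal $d$. Theorems \ref{basic} and \ref{prescribed} therefore give the following.

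\begin{corollary}
Let $\beta p<1$. A compact Ahlfors $d$-regular set $S\subset(0,T)$ is the singular set of an optimal control for some Problem {\rm(B)} satisfying {\rm(H2)--(H4)} if and only if $d<1-\beta p$.
\end{corollary}

For instance, when $p=2$, a middle-thirds Cantor set occurs exactly when $2\beta<1-\log2/\log3$.

\subsection{Stable blow-up for a control cost independent of time}

\begin{theorem}\label{auto}
Let $p<q<1/\beta$, $n>p(1-\beta)/(1-\beta p)$ and $T=2$. There exist $\lambda>0$, a target $y_d\in C^\infty([0,2];\R^n)$, and smooth functions $a_1,\dots,a_n:\R^n\to[1,\infty)$, bounded together with all their derivatives, with the following property. Put $G_0(y,u)=\sum_ia_i(y)|u_i|^p$. Let $G(t,y,u)$ be any continuous function, convex in $u$, with
\[
G_0\le G\le2G_0+1 .
\]
Then Problem {\rm(B)} with running cost $g=G+\lambda\sqrt{1+|y-y_d(t)|^2}$ has an optimal pair, and every optimal pair satisfies
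\[
u^*\notin L^q(\tfrac12,2),\qquad y^*\notin L^{q/(1-\beta q)}(\tfrac12,2).
\]
\end{theorem}

For $G=G_0$, hypotheses (H2)--(H3) hold, and so does (H4) if $p=2$. Since $T\notin\Sigma$, the blow-up occurs at an interior time. For $p=2$ and $\beta<\frac14$, three state variables suffice. The theorem also shows that the exponent $q$ in Theorem \ref{basic} can be arbitrarily close to $p$.

The mechanism is a cascade. Each component of the state is cheap to move only while the next component is large enough. That component is in turn cheapest to supply by an earlier, shorter and higher pulse, and so on without end. Building a cascade into the coefficients is in the spirit of Tao's construction \cite{Ta} for an averaged Navier--Stokes equation. Here the cascade is selected by optimality.

We first define the coefficients. Let $\gamma=\frac1q-\beta$. By the assumption on $n$, we can choose $\sigma_0,\sigma$ with
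\begin{equation}\label{sigma}
\frac{p-1}{1-\beta p}<\sigma_0<\sigma<\frac{p-1}{1-\beta q},\qquad\sigma_0<n-1 .
\end{equation}
Put $\nu=\sigma p'$. Then $1+\sigma<\nu<1/\gamma$. Let $R$ be large, depending only on these numbers. Components of vectors, and the unit vectors $\mathbf e_j$, are indexed modulo $n$. For each {\it level} $j\ge n$ let
\[
\mathcal C_j=\{|y_j|\le R^j,\ |y_{j+1}|\ge2R^{j-\sigma_0}\},\qquad
\mathcal C_j'=\{|y_j|<2R^j,\ |y_{j+1}|>R^{j-\sigma_0}\}.
\]
The open $1$-neighborhood of $\mathcal C_j$ lies in $\mathcal C_j'$. So, given $\Lambda>1$, mollification yields smooth $a_i:\R^n\to[1,\Lambda]$, with bounded derivatives of all orders, such that
\[
a_i=1\ \hbox{ on }\bigcup_{j\equiv i}\mathcal C_j,\qquad a_i=\Lambda\ \hbox{ outside }\bigcup_{j\equiv i}\mathcal C_j'.
\]
{\it In the rest of this section, all constants are independent of $\Lambda$ and $G$.}

The first lemma says that unbounded controls can imitate any bounded control at a cost independent of $\Lambda$.

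\begin{lemma}\label{cheap}
Let $L\ge1$, $\eps>0$, $B\ge\frac12$ and $r=b-a>0$. Let $y^0,h:(a,b)\to\R^n$ be measurable, with $|y^0|\le LB$ and $|h|\le LBr^{-\beta}$. Then there is $\tilde u\in L^p(a,b)$ such that
\begin{gather*}
\int_a^bG_0(y^0+I^\beta\tilde u,\tilde u)\le C(\eps,L)B^pr^{1-\beta p},\\
\av{|I^\beta(\tilde u-h)|}{(b-s,b)}\le\eps B,\qquad0<s\le r.
\end{gather*}
\end{lemma}

\begin{proof}
By scaling time, we may assume $(a,b)=(0,1)$.

\step{Step 1. One cascade.} Let $c_0>0$ be small, depending only on $\beta$. Define $\epsilon_1$ and $\vartheta$ by
\[
R\vartheta^{1-\beta}=\epsilon_1=6\Gamma(\beta)c_0^{-1}R^{-\sigma_0}.
\]
The first inequality in \eqref{sigma} says that $(1+\sigma_0)(1-\beta p)>p(1-\beta)$. Hence, for large $R$, the numbers $\epsilon_1$, $\vartheta$ and $R^p\vartheta^{1-\beta p}$ are at most $\frac14$.

A {\it cascade} of level $j\ge n$ and duration $r_j\le1$ is a translate of
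\[
w=\pm\sum_{l\ge j}c_0R^lr_l^{-\beta}\,\one_{(r_l/2,\,r_l)}\,\mathbf e_l,\qquad r_l=r_j\vartheta^{l-j}.
\]
Its $l$-th pulse has mass $m_l=\frac12c_0R^lr_l^{1-\beta}$, and $m_{l+1}=\epsilon_1m_l$. Therefore
\[
\int|w|^p\le CR^{jp},\qquad\int|w|\le2m_j,\qquad\int w=\pm m_j\mathbf f_j,\quad\hbox{where }\mathbf f_j=\sum_{i\ge0}\epsilon_1^i\mathbf e_{j+i}.
\]
The vectors $\mathbf f_1,\dots,\mathbf f_n$ form a basis, since $\mathbf f_j-\epsilon_1\mathbf f_{j+1}=\mathbf e_j$.

During the $l$-th pulse, only pulses with index at least $l$ have acted. Those with larger index ended at least $r_l/4$ earlier. All pulses have the same sign. So during the $l$-th pulse,
\[
|I^\beta w|\le Cc_0R^l\le R^l/2,\qquad|(I^\beta w)_{l+1}|\ge k(r_l)m_{l+1}=3R^{l-\sigma_0}.
\]
After adding any background of size at most $R^{j-\sigma_0}$, the state still lies in $\mathcal C_l$. In such a background, the $G_0$-cost of the cascade is at most $CR^{jp}$.

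\step{Step 2. Many cascades.} Divide $(0,1)$ into $N$ equal intervals. On each, write $\int h=\sum_im^i\mathbf f_i$, with $|m^i|\le CLB/N$. Let $A$ be large, and let $j_1\ge n$ be the least integer with $R^{j_1}\ge AB$. For each $i=1,\dots,n$ with $m^i\ne0$, start a cascade with integral $m^i\mathbf f_i$ at distance $(i-1)/(2nN)$ from the left end of the interval. Give it the level $j\in[j_1,j_1+n)$ with $j\equiv i$. Let $\tilde u$ be the sum of all these cascades.

Their durations are at most $C(L/(NA))^{1/(1-\beta)}$, which is less than $1/(4nN)$ for large $A$. During each cascade, $y^0$ and the earlier cascades then give a background of size at most $C(N,L)B$. This is at most $R^{j_1-\sigma_0}$ if $A=A(N,L)$ is large enough. By Step 1, the total cost is at most $C(N,L)B^p$.

On each of the $N$ intervals, $\tilde u-h$ has integral zero and $L^1$ norm at most $CLB/N$. Consider $I^\beta(\tilde u-h)$ on one of them. That interval and the preceding one contribute at most $CLBN^{-\beta}$ to the mean of its absolute value. The earlier intervals contribute at most $CLBN^{-\beta}$ pointwise, since the oscillations of $k$ over them add up to at most $k(1/N)$. On $(1-\frac1{4N},1)$ the whole bound holds pointwise, because all cascades end before $1-\frac1{2N}$. Thus the required means are at most $CLBN^{-\beta}$, and we take $N$ large.
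\end{proof}

The second lemma goes in the opposite direction. A sufficiently integrable state is bounded in terms of the expensive part of its control.

\begin{lemma}\label{expensive}
Let $v\in L^p(t_0,2)$, $z=I^\beta v$ and $y=y^0+z$, where $0\le t_0<2$ and $|y^0|\le9$. Put
\[
e=\sum_{i=1}^n|v_i|\,\one_{\{a_i(y)=\Lambda\}}.
\]
If $z\in L^{1/\gamma}(t_0,2)$, then $|z|^{1+\sigma}\le C+CI^\beta(e|z|^\sigma)$ a.e.\ on $(t_0,2)$.
\end{lemma}

\begin{proof}
We may assume $R\ge9$, $R^{n-1-\sigma_0}\ge8$ and $A:=6R^{\sigma_0}\le R^\sigma$. For $j>n$ put $Z_j=(|z_j|-3R^{j-n})_+$. We claim that, if $V=I^\beta h$ with $0\le h\in L^1$, then
\begin{equation}\label{rec}
Z_{j+1}\le V\quad\Longrightarrow\quad Z_j\le I^\beta(e\one_{\{Z_j>0\}})+AV .
\end{equation}
Apply Lemma \ref{kato} to $\pm z_j-AV$ with $\ell=3R^{j-n}$. This gives
\[
Z_j\le I^\beta(|v_j|\one_E)+AV,\qquad E=\{|z_j|>3R^{j-n}+AV\}\subset\{Z_j>0\}.
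\]
So it suffices to show that $a_j(y)=\Lambda$ on $E$. Suppose that $y\in\mathcal C_l'$ at a time in $E$, with $l\equiv j$. Since $|y_j|>2R^{j-n}$, we must have $l\ge j$. Then
\[
V\ge Z_{j+1}\ge R^{l-\sigma_0}-4R^{j+1-n}\ge\tfrac12R^{l-\sigma_0}.
\]
Hence $|y_j|>AV\ge3R^l$, which contradicts $y\in\mathcal C_l'$. This proves \eqref{rec}.

By Lemma \ref{kato}, $Z_m\le V_m:=I^\beta(|v|\one_{\{Z_m>0\}})$. Since $z\in L^{1/\gamma}$,
\[
\|V_m\|_{L^1(t_0,2)}\le C\|v\|_p\,|\{Z_m>0\}|^{1/p'}=O(R^{-m/(\gamma p')}),\qquad m\to\infty.
\]
As $\sigma p'<1/\gamma$, it follows that $A^mV_m\to0$ in $L^1$. Iterating \eqref{rec} downward from $m$ and letting $m\to\infty$, we get
\[
Z_j\le\sum_{l\ge j}R^{\sigma(l-j)}I^\beta\big(e\one_{\{|z|>R^{l-n}\}}\big)\le CR^{-j\sigma}I^\beta(e|z|^\sigma).
\]
At a time where $|z|$ is large, take a component $z_i$ of largest modulus, and $j\equiv i$ with $6R^{j-n}\le|z_i|<6R^j$. Then $Z_j\asymp R^j\asymp|z|$, and the assertion follows.
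\end{proof}

\begin{proof}[Proof of Theorem \ref{auto}]
Take $\lambda=\sqrt\Lambda$. Let $y_d$ be smooth and zero on $[0,1]$; it will be fixed at the end. Constants written $C$ do not depend on $y_d$.

Minimizing sequences are bounded in $L^p$, and $I^\beta$ is compact on $L^p(0,2)$. The integral of a nonnegative continuous integrand that is convex in $u$ is lower semicontinuous under strong convergence of $y$ and weak convergence of $u$ \cite{Io}. So optimal pairs exist. Let $(y^*,u^*)$ be any of them.

\step{Step 1. Localization.} Apply Lemma \ref{cheap} on $(0,2)$, with $y^0=0$ and $h=D^\beta y_d$. It gives a control with $\int|I^\beta\tilde u-y_d|\le1$, whose cost is at most $C(y_d)+3\lambda$. So for large $\Lambda$,
\begin{equation}\label{track}
\int_0^2|y^*-y_d|\le4 .
\end{equation}
The weak type constant of $M_-$ is $1$. Hence there is $t_0\in(\frac12,1)$ with $M_-y^*(t_0)\le9$. Put $v=u^*\one_{(t_0,2)}$ and $z=\one_{(t_0,2)}I^\beta v$. By Lemma \ref{memory}, $|y^*-z|\le9$ on $(t_0,2)$.

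Suppose that one of the two conclusions fails. Then $z\in L^{1/\gamma}$, either directly or by the Hardy--Littlewood theorem. Since $\nu<1/\gamma$, the number
\[
\mathcal B=1+\sup_Q|Q|^\gamma\av{|z|^\nu}Q^{1/\nu}
\]
is finite. We shall bound it independently of $y_d$.

\step{Step 2. A competitor.} Let $0<\eps<\frac12$, let $Q\subset(t_0,2)$ have length $r$, and put $B=\mathcal Br^{-\gamma}\ge\frac12$. By the weak type inequality and the definition of $\mathcal B$, there is $(a,b)\supset Q$ with
\[
b-a\le3r,\qquad M_-z(a)+M_-z(b)\le CB.
\]
We may take $a\ge t_0$, since $M_-z(t_0)=0$. Assume first that $b<2$. On $(a,b)$ write $y^*=y^0+z^1$, where $z^1=I^\beta(v\one_{(a,b)})$. Lemma \ref{memory} gives $|y^0|\le CB$, and so $M_-z^1(b)\le CB$.

Let $\varphi$ be a standard mollifier supported in $(0,\eps r)$. On $(a,b)$ we have $\varphi*z^1=I^\beta h$, where
\[
h=(D^\beta\varphi)*z^1,\qquad|h|\le C\eps^{-1-\beta}Br^{-\beta}.
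\]
Let $\tilde u$ be given by Lemma \ref{cheap} for this $h$ and $y^0$. Replace $u^*$ by $\tilde u$ on $(a,b)$, and by $u^*-w$ on $(b,2)$, where $w=P_b(\tilde u-v\one_{(a,b)})$. By Lemma \ref{memory}, the state changes only on $(a,b)$, by
\[
\Delta=I^\beta(\tilde u-h)+(\varphi*z^1-z^1).
\]
In particular, $\int_a^b|\Delta|\le CBr$. We claim that, with $x=(t-b)/r$,
\begin{equation}\label{w}
|w(t)|\le CBr^{-\beta}\Theta_\eps(x),\qquad\Theta_\eps(x):=\Theta_0(x)\min(1,\eps+\eps/x).
\end{equation}
By \eqref{P2}, $w(t)$ is a constant times $\int_a^b(t-s)^{-1-\beta}\Delta(s)ds$. By \eqref{monotone}, the first summand of $\Delta$ contributes at most $C\eps Br^{-\beta}\Theta_0(x)$. The second contributes at most $CBr^{-\beta}\Theta_0(x)$, because $M_-(\varphi*z^1)(b)\le CB$.

For $x\ge\eps$ we improve the latter bound by moving the convolution onto the kernel $(t-s)^{-1-\beta}\one_{\{s<b\}}$. For $s<b-\eps r$, this changes the kernel by a relative amount of at most $C\eps/x$. On the remaining interval, the kernel is at most $(xr)^{-1-\beta}$, and $\int_{b-\eps r}^b|z^1|\le C\eps rB$. This proves \eqref{w}. By dominated convergence, $[\Theta_\eps]\to0$ as $\eps\to0$.

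If $b\ge2$, we simply use the control $0$ on $(a,2)$. Then again $\int|\Delta|\le CBr$, and there is no correction $w$.

\step{Step 3. The expensive part is small.} Let $\mathcal G=(1+G_0(y^*,u^*))\one_{(t_0,2)}$. For $0<r_0<1$ put
\[
\mathcal E=\sup_{|Q|\ge r_0}|Q|^{p/q}\av{\mathcal G}Q<\infty.
\]
Since $p<q$, only intervals $Q\subset(t_0,2)$ matter in this supremum. The function $G_0(y,\cdot)^{1/p}$ is a norm, and $G$ is convex in $u$ with $0\le G\le2G_0+1$. Therefore, on $(b,2)$,
\[
G(t,y^*,u^*-w)-G(t,y^*,u^*)\le C\big(\mathcal G^{1/p'}\Lambda^{1/p}|w|+\Lambda|w|^p\big).
\]
Compare $u^*$ with the competitor of Step 2. By \eqref{tail} and \eqref{w}, for $r=|Q|\ge r_0$,
\[
r^{p/q}\av{\mathcal G}Q\le(C_\eps+C\lambda)\mathcal B^p+C\mathcal E^{1/p'}\Lambda^{1/p}[\Theta_\eps]\mathcal B+C\Lambda[\Theta_\eps]^p\mathcal B^p .
\]
Take the supremum and apply Young's inequality. This gives
\[
\mathcal E\le C\big(C_\eps+\sqrt\Lambda+\Lambda[\Theta_\eps]^p\big)\mathcal B^p,
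\]
uniformly in $r_0$. The function $e$ of Lemma \ref{expensive} satisfies $e^p\le C\mathcal G/\Lambda$. Given $\eps_0>0$, we can therefore choose $\eps$ small and then $\Lambda$ large so that
\begin{equation}\label{small}
\av{e^p}Q^{1/p}\le\eps_0\mathcal B\,|Q|^{-\beta-\gamma}\qquad\hbox{for all }Q.
\end{equation}

\step{Step 4. Conclusion.} We use a Morrey space estimate of the type proved by Adams \cite{Ad}. Put
\[
\mu=e|z|^\sigma,\qquad\gamma_1=\gamma(1+\sigma),\qquad s=\frac\nu{1+\sigma}>1,\qquad m=\eps_0\mathcal B^{1+\sigma}.
\]
By \eqref{small} and H\"older's inequality, $\av\mu Q\le m|Q|^{-\beta-\gamma_1}$ for all $Q$. Fix $Q\subset(t_0,2)$ of length $r$. Then
\[
I^\beta\mu\le C\sum_{j\in\mathbb Z}h_j,\qquad h_j(t)=(2^jr)^\beta\av\mu{(t-2^jr,\,t)}\le m(2^jr)^{-\gamma_1}.
\]
For $j\le0$, Fubini's theorem also gives $\av{h_j}Q\le Cm2^{j\beta}r^{-\gamma_1}$. Hence
\[
\av{h_j^s}Q^{1/s}\le Cmr^{-\gamma_1}2^{j(\beta-(s-1)\gamma_1)/s},\qquad j\le0.
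\]
By \eqref{sigma}, $(s-1)\gamma_1=\gamma(\frac\sigma{p-1}-1)<\beta$. So we can sum over all $j$, and Lemma \ref{expensive} gives
\[
\big(r^\gamma\av{|z|^\nu}Q^{1/\nu}\big)^{1+\sigma}\le C+Cm.
\]
Since $\gamma<1/\nu$, only intervals $Q\subset(t_0,2)$ matter in the definition of $\mathcal B$. Thus
\[
\mathcal B^{1+\sigma}\le C+C\eps_0\mathcal B^{1+\sigma}.
\]
Fix $\eps_0$ small. Then $\mathcal B\le C$, and so $\int_1^2|y^*|\le C_*$, where $C_*$ is independent of $y_d$, $\Lambda$ and $G$.

Finally choose $y_d$ with $\int_1^2|y_d|>C_*+4$, and then $\Lambda$ large enough for Steps 1 and 3. This contradicts \eqref{track}, and the proof is complete.
\end{proof}

\section{Concluding Remarks}

Under (H1)--(H2), the condition $\beta p\ge1$ is exactly what guarantees bounded optimal controls. Below this threshold, $1-\beta p$ is the best bound for the dimension of the singular set. We close with the limits of these results.

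\medskip

$\bullet$ For Problem (B) under (H2)--(H4), our necessary condition on a singular set involves the Hausdorff dimension, and our sufficient condition involves the Assouad dimension. They agree for Ahlfors regular sets. We have not characterized all singular sets.

\medskip

$\bullet$ Theorem \ref{auto} produces at least one interior singular time. We do not know whether a control cost independent of time can produce a singular set of positive dimension, or whether the lower bound on $n$ is necessary.

\medskip

$\bullet$ The costs at specific instants considered in \cite{LY} are not included, since $y(t_j)$ need not be defined for an $L^p$ control when $\beta p\le1$. End point constraints, and generators whose Lipschitz constant in $y$ grows with the control, are also not treated.

\begin{thebibliography}{99}\small

\bibitem{Ad} D.~R.~Adams, {\it A note on Riesz potentials}, Duke Math. J., 42 (1975), 765--778.

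\bibitem{BM} J.~M.~Ball and V.~J.~Mizel, {\it One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation}, Arch. Rational Mech. Anal., 90 (1985), 325--388.

\bibitem{BB} M.~Bergounioux and L.~Bourdin, {\it Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints}, ESAIM Control Optim. Calc. Var., 26 (2020), Article 35.

\bibitem{BOT} L.~Bourdin, T.~Odzijewicz, and D.~F.~M.~Torres, {\it Existence of minimizers for fractional variational problems containing Caputo derivatives}, Adv. Dyn. Syst. Appl., 8 (2013), 3--12.

\bibitem{CV} F.~H.~Clarke and R.~B.~Vinter, {\it Regularity properties of solutions to the basic problem in the calculus of variations}, Trans. Amer. Math. Soc., 289 (1985), 73--98.

\bibitem{CC} A.~C\'ordoba and D.~C\'ordoba, {\it A pointwise estimate for fractionary derivatives with applications to partial differential equations}, Proc. Natl. Acad. Sci. USA, 100 (2003), 15316--15317.

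\bibitem{Da} A.~M.~Davie, {\it Singular minimisers in the calculus of variations in one dimension}, Arch. Rational Mech. Anal., 101 (1988), 161--177.

\bibitem{DG} E.~De Giorgi, {\it Un esempio di estremali discontinue per un problema variazionale di tipo ellittico}, Boll. Un. Mat. Ital. (4), 1 (1968), 135--137.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy, {\sl Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{Ge} F.~W.~Gehring, {\it The $L^p$-integrability of the partial derivatives of a quasiconformal mapping}, Acta Math., 130 (1973), 265--277.

\bibitem{GG} M.~Giaquinta and E.~Giusti, {\it On the regularity of the minima of variational integrals}, Acta Math., 148 (1982), 31--46.

\bibitem{GM} E.~Giusti and M.~Miranda, {\it Un esempio di soluzioni discontinue per un problema di minimo relativo ad un integrale regolare del calcolo delle variazioni}, Boll. Un. Mat. Ital. (4), 1 (1968), 219--226.

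\bibitem{Io} A.~D.~Ioffe, {\it On lower semicontinuity of integral functionals. I}, SIAM J. Control Optim., 15 (1977), 521--538.

\bibitem{Ka} R.~Kamocki, {\it Pontryagin maximum principle for fractional ordinary optimal control problems}, Math. Meth. Appl. Sci., 37 (2014), 1668--1686.

\bibitem{Le} J.~Leray, {\it Sur le mouvement d'un liquide visqueux emplissant l'espace}, Acta Math., 63 (1934), 193--248.

\bibitem{LY} P.~Lin and J.~Yong, {\it Controlled singular Volterra integral equations and Pontryagin maximum principle}, SIAM J. Control Optim., 58 (2020), 136--164. Statements and numbering refer to the arXiv version of December 2017.

\bibitem{MSY} V.~Millot, Y.~Sire, and H.~Yu, {\it Minimizing fractional harmonic maps on the real line in the supercritical regime}, Discrete Contin. Dyn. Syst., 38 (2018), 6195--6214.

\bibitem{SKM} S.~G.~Samko, A.~A.~Kilbas, and O.~I.~Marichev, {\sl Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, Yverdon, 1993.

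\bibitem{Ta} T.~Tao, {\it Finite time blowup for an averaged three-dimensional Navier--Stokes equation}, J. Amer. Math. Soc., 29 (2016), 601--674.

\bibitem{YM} S.~S.~Yusubov and E.~N.~Mahmudov, {\it Optimality conditions of singular controls for systems with Caputo fractional derivatives}, J. Ind. Manag. Optim., 19 (2023), 246--264.

\end{thebibliography}
\end{document}
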